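# Exact SDPs for Expectation Problems over Wasserstein Balls: Thresholds in the Order, the Radius and the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchies of semi-definite programs (SDPs) are known to converge to the worst-case expectation of a polynomial loss over a Wasserstein ball. We ask when a single SDP gives this value exactly for all losses of degree at most $d$. Let $d$ and the dimension $m$ be at least four. If the Wasserstein order $p$ exceeds two, we prove that no such SDP exists, whatever the radius and the interior samples. For rational $p\in(1,2]$, one exists at small radii when the sample is rich enough. We then locate the transition for $p=2$ and $N$ uniform samples from the unit ball. If $N\ll m^{d-1}/\log m$, no radius admits an exact SDP. If $N\gtrsim m^{d-1}$, the lowest Lasserre relaxation is exact up to a radius of order $m^{-(d-1)/2}$, and no SDP of any size is exact beyond a constant multiple of that radius. For $p=1$, exponentially many samples are necessary.

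## 1 Introduction

This paper concerns the expectation problem
$$
\operatorname{val}_\varepsilon(g):=\min_{\mathbb Q\in\mathbb B_\varepsilon(\widehat{\mathbb P})}\mathbb E^{\mathbb Q}[g(\xi)].\tag{EP}
$$
Here $\widehat{\mathbb P}$ is the empirical distribution of samples $y_1,\dots,y_N$ in a compact set $\Xi\subset\mathbb R^m$. The ball $\mathbb B_\varepsilon(\widehat{\mathbb P})$ consists of the distributions on $\Xi$ within $p$-Wasserstein distance $\varepsilon>0$ of $\widehat{\mathbb P}$.

Dizon, Huang, Chuong, Li and Jeyakumar [5] construct convergent SDP hierarchies for (EP) when $p=2$ and $g$ is a piecewise polynomial. Under convexity and regularity assumptions they obtain finite convergence, at a level that may depend on $g$.

**Motivation.** In the portfolio model of [5], the decision variables enter the coefficients of the loss. An exact reformulation must therefore serve a whole linear family of losses at once. The experiments of [5] also show almost no gain from raising the level. This suggests the following question.

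> For which Wasserstein balls is there one SDP, with the coefficients of $g$ entering linearly, that computes $\operatorname{val}_\varepsilon(g)$ for every polynomial $g$ of degree at most $d$?

At radius zero the value is a sample average. At large radii it is the minimum of $g$ on $\Xi$, which has no exact SDP by a theorem of Scheiderer [10]. We study what happens in between.

**Related work.** For $\Xi=\mathbb R^m$, the means of the distributions in a Wasserstein ball form a ball (see [2]). For $p=2$, second moments lead to the Gelbrich hull, and quadratic losses admit an exact SDP [9]. For higher degrees and even $p$, the closest work is that of Zhang and Zhong [15]. They bound the gap of a fixed-level relaxation by $O(\varepsilon)$, improve this to $O(\varepsilon^2)$ under further assumptions, and identify special cases with no gap.

A large transport penalty is known to convexify the subproblems of (EP) [11]. For a single polynomial with nonzero gradient, Cartis and Zhu [4] show that strong Euclidean regularization gives an exact sum-of-squares (SOS) relaxation. Finite convergence under hidden convexity is studied in [6].

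**Approach and methodology.** To rule out all SDPs, we construct a loss for which the optimal destinations of one sample fill a sphere. We show that the other samples cannot mask this sphere, and that the obstruction persists as the radius grows. To prove exactness, we compare an SOS bound on the curvature of a loss with its gradients at the samples.

***Key contributions.*** Let $m,d\ge4$.

- For $p>2$, no ball around interior samples admits an exact SDP (Theorem 3.3). For rational $1<p\le2$, small balls around sufficiently rich samples do (Theorem 4.4).
- For $p=2$ and uniform samples from the unit ball, the critical radius is $m^{-(d-1)/2}$ up to constants. The critical sample size is $m^{d-1}$ up to a logarithm (Theorem 5.1).
- In the same model with $p=1$, no radius admits an exact SDP unless $N$ is exponential in $m$ (Theorem 5.1).

***Originality.*** The certificate in Section 4 follows the convexification idea of [4, 11], and the source of all our obstructions is [10]. To our knowledge, the impossibility results at small radii and the matching thresholds are new. The lower bounds apply to SDPs of arbitrary size and use no complexity assumption.

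***Organization.*** Section 2 collects background. Section 3 develops the obstruction, and Section 4 constructs exact SDPs. Section 5 proves the thresholds and applies them to the portfolio model. Section 6 lists open questions.

## 2 Preliminaries

We write $\mathbb R[\xi]_d$ for the polynomials of degree at most $d$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm of a tensor. Throughout, $1\le p<\infty$ and **all samples lie in the interior of $\Xi$**.

### 2.1 Wasserstein Ambiguity

Put $\varphi_i(\xi)=\|\xi-y_i\|^p$. A *plan* is a tuple $(\mathbb Q_1,\dots,\mathbb Q_N)$ of probability measures on $\Xi$. Its *distribution* is $\frac1N\sum_i\mathbb Q_i$ and its *cost* is $\frac1N\sum_i\mathbb E^{\mathbb Q_i}[\varphi_i]$. The ball $\mathbb B_\varepsilon(\widehat{\mathbb P})$ is the set of distributions of plans of cost at most $\varepsilon^p$.

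**Lemma 2.1 (Duality [7, Theorem 1]).** *For continuous $g$ and $\varepsilon>0$,*
$$
\operatorname{val}_\varepsilon(g)=\max_{\lambda\ge0}D(\lambda),\qquad D(\lambda):=-\lambda\varepsilon^p+\frac1N\sum_{i=1}^N\min_\Xi\,(g+\lambda\varphi_i).
$$

### 2.2 Exact Semi-Definite Formulations

A *spectrahedral shadow*, or briefly a *shadow*, is a linear image of the solution set of a linear matrix inequality. Shadows are closed under affine images and preimages, finite intersections and passage to dual cones; see [10].

**Definition 2.2.** Problem (EP) *has an exact SDP* in degree $d$ if
$$\{(g,t)\in\mathbb R[\xi]_d\times\mathbb R:\ t\le\operatorname{val}_\varepsilon(g)\}$$
is a shadow.

Regard $\mathbb E^{\mathbb Q}$ as a linear functional on $\mathbb R[\xi]_d$, and define the compact convex sets
$$
M_\varepsilon=\{\mathbb E^{\mathbb Q}:\mathbb Q\in\mathbb B_\varepsilon(\widehat{\mathbb P})\},\qquad M(S)=\{\mathbb E^{\mathbb Q}:\mathbb Q(S)=1\}\quad(S\text{ compact}).
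$$
By conic duality, (EP) has an exact SDP if and only if $M_\varepsilon$ is a shadow.

Call $(n,d)$ *admissible* if $n\ge4$ and $d\ge4$, or if $n\ge3$ and $d\ge6$. Scheiderer [10, Corollary 4.25] proved that the cone of non-negative forms of a given degree is not a shadow whenever it differs from the SOS cone. This covers quartics in at least four variables and sextics in at least three.

**Proposition 2.3 (Moments on a sphere).** *Let $S=\{o+v:v\in E,\ \|v\|=s\}$, where $s>0$ and $E$ is a subspace with $(\dim E,d)$ admissible. Then $M(S)$ is not a shadow.*

*Proof.* The dual cone of $M(S)$ consists of the polynomials that are non-negative on $S$. Intersecting it with the quartic or sextic forms in the $E$-component of $\xi-o$ gives one of Scheiderer's cones. ∎

Writing $P_E$ for the orthogonal projection onto $E$, this sphere is the zero set of the non-negative quartic
$$q_S=\|P_{E^\perp}(\xi-o)\|^2+\big(\|P_E(\xi-o)\|^2-s^2\big)^2.$$

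## 3 Expectation Problems: Obstructions to Exact SDPs

### 3.1 Spheres of Optimal Destinations

For $g\in\mathbb R[\xi]_d$, define
$$
X_i(g)=\operatorname*{argmin}_\Xi\,(g+\varphi_i),\qquad
\underline\varphi(g)=\frac1N\sum_i\min_{X_i(g)}\varphi_i,\qquad
\overline\varphi(g)=\frac1N\sum_i\max_{X_i(g)}\varphi_i .
$$
Call a plan *tight* if its cost is $\varepsilon^p$ and each $\mathbb Q_i$ is supported in $X_i(g)$. Tight plans exist exactly when $\underline\varphi(g)\le\varepsilon^p\le\overline\varphi(g)$.

Every plan of cost at most $\varepsilon^p$ satisfies
$$\mathbb E^{\mathbb Q}[g]\ge\frac1N\sum_i\min_\Xi(g+\varphi_i)-\varepsilon^p,$$
with equality if and only if it is tight. The set $F$ of functionals of tight plans is therefore a hyperplane section of $M_\varepsilon$. In particular, $F$ is a shadow if $M_\varepsilon$ is.

Call a sphere $S\subseteq\Xi$ as in Proposition 2.3 *adapted* if $y_i-o\perp E$ holds precisely for those $i$ with $y_i=y_1$.

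**Lemma 3.1 (Isolating a sphere).** *Let $S$ be adapted, and let $g\in\mathbb R[\xi]_d$ satisfy $X_1(g)=S$ and $\underline\varphi(g)\le\varepsilon^p\le\overline\varphi(g)$. Then $M_\varepsilon$ is not a shadow.*

*Proof.* *We pass to a face of $F$ on which the other samples contribute a polytope, and then subtract that polytope.*

Let $\mathcal I\subset\mathbb R[\xi]_d$ be the space of polynomials vanishing on $S$, and let $\pi$ restrict functionals to $\mathcal I$. Choose an extreme point $e$ of $\pi(F)$ and put $F'=F\cap\pi^{-1}(e)$. Let $\mathcal T$ be the convex set of tight plans whose functional lies in $F'$. For $y_i\ne y_1$, let $Z_i$ be the union of the supports of $\mathbb Q_i$ over $\mathcal T$. We claim that $Z_i$ is finite.

Both $\varphi_1$ and $g+\varphi_1$ are constant on $S$, so $g$ is too. A point of $Z_i\cap S$ thus minimizes $\varphi_i$ on $S$. Since $P_E(y_i-o)\neq0$, there is at most one such point.

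Suppose that $Z_i\setminus S$ contains distinct points $x_1,x_2,x_3$. By averaging, one plan in $\mathcal T$ has all three in the support of $\mathbb Q_i$. As $S$ is an intersection of quadrics, some quadratic in $\mathcal I$ vanishes at none of these points. Multiplying it by quadratic interpolation polynomials gives $f_1,f_2,f_3\in\mathcal I$ such that $(f_j(x_l))_{j,l}$ is the identity matrix.

Let $\nu_l$ be $\mathbb Q_i$ conditioned on a neighbourhood of $x_l$. Take the neighbourhoods so small that $(\mathbb E^{\nu_l}[f_j])_{j,l}$ is invertible. Choose a small nonzero $\tau\in\mathbb R^3$ with
$$\sum_l\tau_l=0,\qquad\sum_l\tau_l\,\mathbb E^{\nu_l}[\varphi_i]=0.$$
Replacing $\mathbb Q_i$ by $\mathbb Q_i\pm\sum_l\tau_l\nu_l$ gives two tight plans. Their images under $\pi$ are distinct and have midpoint $e$. This contradicts extremality and proves the claim.

Let $n\ge1$ be the number of samples equal to $y_1$. Their measures $\mathbb Q_i$ are arbitrary on $S$, and changing them affects neither the cost nor $\pi$. The other $\mathbb Q_i$ are described by finitely many masses on the sets $Z_i$, subject to linear equations. Hence
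$$F'=\tfrac nN M(S)+\Pi$$
for a non-empty polytope $\Pi$. By the cancellation law for compact convex sets,
$$\tfrac nNM(S)=\{\zeta:\zeta+\Pi\subseteq F'\}=\bigcap_{v\text{ vertex of }\Pi}(F'-v).$$
If $M_\varepsilon$ were a shadow, this finite intersection would be one, contrary to Proposition 2.3. ∎

**Theorem 3.2 (Spherical obstruction).** *Let $(m,d)$ be admissible. Problem (EP) has no exact SDP in each of the following cases, where $g\in\mathbb R[\xi]_d$ and $S$ is an adapted sphere.*

*(i) $S\subseteq X_1(g)$ and $\overline\varphi(g)<\varepsilon^p<\frac1N\sum_i\operatorname{dist}(y_i,S)^p$.*

*(ii) $X_1(g)=S\cup\{y_1\}$, $X_i(g)=\{y_i\}$ for $i\ge2$, and $0<\varepsilon^p\le\overline\varphi(g)$.*

*(iii) $\varepsilon^p>\frac1N\sum_i\varphi_i(x)$ for some interior point $x$ of $\Xi$.*

*Proof.* (i) Put $g_t=g+tq_S$. Then $X_1(g_t)=S$ for all $t>0$. The maps $t\mapsto X_i(g_t)$ have closed graphs. So $\underline\varphi(g_t)$ is lower semicontinuous in $t$, and $\overline\varphi(g_t)$ is upper semicontinuous. The sets
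$$\{t>0:\underline\varphi(g_t)\le\varepsilon^p\},\qquad\{t>0:\overline\varphi(g_t)\ge\varepsilon^p\}$$
are therefore closed in $(0,\infty)$, and they cover it.

The first set contains all small $t$, because $\overline\varphi(g)<\varepsilon^p$. The second contains all large $t$, because $q_S=O(1/t)$ on $X_i(g_t)$, so these minimizers approach $S$. By connectedness the two sets share a point $t$. Lemma 3.1 applies to $g_t$.

(ii) A tight plan leaves $y_2,\dots,y_N$ in place. It spreads the fraction $\tau=\varepsilon^p/\overline\varphi(g)$ of the first sample arbitrarily over $S$. Thus $F$ is a translate of $\frac\tau NM(S)$.

(iii) Let $S'$ be a small sphere of dimension $m-1$ centred at $x$. All distributions on $S'$ belong to $\mathbb B_\varepsilon(\widehat{\mathbb P})$. Hence $M(S')$ is the section of $M_\varepsilon$ on which $q_{S'}$ has expectation zero. ∎

### 3.2 Wasserstein Orders Above Two

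**Theorem 3.3 (No exact SDP for $p>2$).** *Let $(m,d)$ be admissible and $p>2$. For every compact $\Xi$, every choice of interior samples and every $\varepsilon>0$, problem (EP) has no exact SDP in degree $d$.*

*Proof.* Put $\rho=\frac1N\sum_i\varphi_i$, and let $\rho_*$ be its infimum on the interior of $\Xi$. By Theorem 3.2(iii), we may assume $\varepsilon^p\le\rho_*$. Then the samples are not all equal. As $\rho$ is strictly convex, some sample, say $y_1$, is not a local minimizer of $\rho$. Therefore $\rho(y_1)>\varepsilon^p$.

For small $s>0$, the sphere $S=\{\xi:\|\xi-y_1\|=s\}$ is adapted, with $E=\mathbb R^m$. Take
$$g=-\tfrac p2s^{p-2}\|\xi-y_1\|^2 .$$
The function $t^p-\frac p2s^{p-2}t^2$ has derivative $pt(t^{p-2}-s^{p-2})$, so $X_1(g)=S$.

For $x\in X_i(g)$ we have
$$\varphi_i(x)\le g(y_i)-g(x)\le\tfrac p2s^{p-2}(\operatorname{diam}\Xi)^2 .$$
As $s\to0$, it follows that $\overline\varphi(g)\to0$, while $\frac1N\sum_i\operatorname{dist}(y_i,S)^p\to\rho(y_1)$. Theorem 3.2(i) applies for small $s$. ∎

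**Remark 3.4 (Independent pieces).** For losses $\min\{g^{(1)},g^{(2)}\}$ with two freely varying pieces, the answer is negative for every $p$ and $\varepsilon$ when $(m,d)$ is admissible. A small mass can be moved anywhere, so $\operatorname{val}_\varepsilon(\min\{0,f\})\ge0$ if and only if $f\ge0$ on $\Xi$. The cone of such $f$ is dual to $M(\Xi)$, which is not a shadow by Theorem 3.2(iii).

## 4 Orders at Most Two and Exact SDPs

In this section $p\in(1,2]$ is rational.

**Assumption 4.1.** The support set is $\Xi=\{\xi:h_\ell(\xi)\ge0,\ \ell=1,\dots,L\}$ for polynomials $h_\ell$, with $h_1=1-\|\xi\|^2$. The Mangasarian–Fromovitz condition holds: at no point of $\Xi$ does a convex combination of the active gradients $\nabla h_\ell$ vanish.

The constraint $h_1$ can always be added after rescaling. Fix the lowest level $r=\lceil\frac12\max\{d,\deg h_1,\dots,\deg h_L\}\rceil$. Let $\mathbf Q_r$ be the cone of polynomials $\sigma_0+\sum_\ell\sigma_\ell h_\ell$ in which the $\sigma_\ell$ are SOS and every term has degree at most $2r$.

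To cover the portfolio model, we allow the piecewise losses
$$
g=\min_{k=1,\dots,K}g^{(k)},\qquad g^{(k)}=a_kf+b_k,\quad f\in\mathbb R[\xi]_d,\quad 1\le a_k\le\Lambda,\quad b_k\in\mathbb R.\tag{1}
$$
Polynomial losses correspond to $K=\Lambda=1$.

Put $\theta=p(p-1)2^{p-3}$ and $\psi(t)=t^p-\theta t^2$. The function $\psi$ is convex and non-decreasing on $[0,2]$, and $\psi'(0)=0$. Consider the program
$$
\begin{aligned}
\max_{\lambda\ge0,\ \alpha_i,\ v_{ik},\ \omega_{ik},\ \beta_{ik}}\quad&-\lambda\varepsilon^p+\frac1N\sum_i\alpha_i\\
\text{s.t.}\quad&g^{(k)}+\theta\lambda\|\xi-y_i\|^2+v_{ik}^\top(\xi-y_i)+\beta_{ik}-\alpha_i\in\mathbf Q_r,\\
&\|v_{ik}\|\le\omega_{ik},\qquad \omega_{ik}t+\beta_{ik}\le\lambda\psi(t)\quad\forall t\in[0,2],
\end{aligned}\tag{XD}
$$
with constraints for all $i$ and $k$.

If $n$ is the denominator of $p$, the substitution $t=s^n$ turns the last constraint into non-negativity of a univariate polynomial on an interval. By the Markov–Lukács theorem, (XD) is therefore an SDP. For $p=2$ we have $\theta=1$ and $\psi=0$, and we fix $v_{ik}=0$ and $\omega_{ik}=\beta_{ik}=0$. Then (XD) is the program $(\widetilde{\mathrm{AD}}_r)$ of [5].

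Feasibility implies $g+\lambda\varphi_i\ge\alpha_i$ on $\Xi$, so (XD) bounds (EP) from below. We call (XD) *exact* if it attains the value $\operatorname{val}_\varepsilon(g)$. If this holds for every $g\in\mathbb R[\xi]_d$, then (EP) has an exact SDP.

Write $R_xf=f(\xi)-f(x)-\nabla f(x)^\top(\xi-x)$. Call $\kappa$ a *curvature bound* for $f$ if
$$\kappa\|\xi-x\|^2\pm R_xf\in\mathbf Q_r\qquad\text{whenever }\|x\|\le1,$$
with representations that use only $h_1$. Curvature bounds add under sums, and they imply $\|\nabla^2f\|\le2\kappa$ on the unit ball.

**Lemma 4.2 (Dimension-free curvature bound).** *If $f=\|\xi\|^{2l}\langle T,\xi^{\otimes j}\rangle$ with $2l+j\le2r$, then $C_r\|T\|_F$ is a curvature bound for $f$. The constant $C_r$ depends only on $r$.*

*Proof.* Put $v=\xi-x$ and expand
$$f=(\|x\|^2+2x^\top v+\|v\|^2)^l\,\langle T,(x+v)^{\otimes j}\rangle .$$
Then $R_xf$ is a sum of $O_r(1)$ terms $\|v\|^{2l'}\langle T',v^{\otimes j'}\rangle$, with $2\le2l'+j'\le2r$ and $\|T'\|_F\le O_r(1)\|T\|_F$.

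View $T'$ as a matrix of size $m^{\lfloor j'/2\rfloor}\times m^{\lceil j'/2\rceil}$. Its spectral norm is at most $\|T'\|_F$, so
$$\tfrac12\|T'\|_F\big(\|v\|^{2\lfloor j'/2\rfloor}+\|v\|^{2\lceil j'/2\rceil}\big)\pm\langle T',v^{\otimes j'}\rangle$$
is SOS. After multiplication by $\|v\|^{2l'}$, the powers $\|v\|^{2n}$ that occur satisfy $1\le n\le r$. They are dominated by multiples of $\|v\|^2$ in $\mathbf Q_r$, because
$$4^{n-1}\|v\|^2-\|v\|^{2n}=(4-\|v\|^2)\sum_{s=1}^{n-1}4^{n-1-s}\|v\|^{2s}$$
and $4-\|v\|^2=2h_1+2(1-\|x\|^2)+\|\xi+x\|^2$. ∎

**Lemma 4.3 (Exactness from displacement).** *Under Assumption 4.1 there is a constant $C_\Xi\ge0$ with the following property; for the unit ball one may take $C_\Xi=0$. Let $g$ be as in (1), let $\kappa>0$ be a curvature bound for $f$, and put*
$$\Gamma=\max_{\|\xi\|\le1}\|\nabla f(\xi)\|,\qquad\lambda_0=\Lambda(\kappa+C_\Xi\Gamma)/\theta.$$
*Let $x_i$ minimize $g+\lambda_0\varphi_i$ on $\Xi$, and put $\delta_i=\|x_i-y_i\|$. Then (XD) is exact whenever $\varepsilon^p\le\frac1N\sum_i\delta_i^p$. Moreover, for each $i$,*
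$$\delta_i\ge\operatorname{dist}(y_i,\partial\Xi)\qquad\text{or}\qquad\|\nabla f(y_i)\|\le p\lambda_0\delta_i^{p-1}+2\kappa\delta_i.\tag{2}$$

*Proof.* For $\lambda\le\lambda_0$, evaluation at the points $x_i$ gives
$$D(\lambda)\le D(\lambda_0)+(\lambda-\lambda_0)\Big(\frac1N\sum_i\delta_i^p-\varepsilon^p\Big)\le D(\lambda_0).$$
So $D$ has a maximizer $\lambda\ge\lambda_0$. Put $\alpha_i=\min_\Xi(g+\lambda\varphi_i)$. It suffices to extend $(\lambda,\alpha)$ to a feasible point of (XD).

Fix $i$ and $k$, and let $x$ minimize $g^{(k)}+\lambda\varphi_i$ on $\Xi$. There are multipliers $\mu_\ell\ge0$ with $\mu_\ell h_\ell(x)=0$ and
$$a_k\nabla f(x)+\lambda\nabla\varphi_i(x)=\sum_\ell\mu_\ell\nabla h_\ell(x).$$
Comparison with $y_i$ gives $\lambda\varphi_i(x)\le\Lambda\Gamma\|x-y_i\|$. The left side of the display thus has norm at most $3\Lambda\Gamma$. By compactness, convex combinations of active gradients are uniformly bounded away from zero. So $\sum_\ell\mu_\ell=O(\Lambda\Gamma)$, with a constant depending only on the $h_\ell$.

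By Lemma 4.2, for a suitable $C_\Xi$ the polynomial $f_\mu=g^{(k)}-\sum_\ell\mu_\ell h_\ell$ satisfies
$$R_xf_\mu+\theta\lambda\|\xi-x\|^2\in\mathbf Q_r.\tag{3}$$
For the unit ball, $R_x(-\mu_1h_1)=\mu_1\|\xi-x\|^2$ is SOS, so $C_\Xi=0$ suffices.

Let $v_{ik}^\top(\xi-y_i)+\beta_{ik}$ be the tangent plane of $\lambda\psi(\|\xi-y_i\|)$ at $x$, and put $\omega_{ik}=\|v_{ik}\|$. The last line of (XD) then holds by convexity. The polynomial
$$f_\mu+\theta\lambda\|\xi-y_i\|^2+v_{ik}^\top(\xi-y_i)+\beta_{ik}-\alpha_i$$
has zero gradient and a non-negative value at $x$. It equals that value plus the polynomial in (3). Adding $\sum_\ell\mu_\ell h_\ell$ gives the first constraint of (XD).

For (2), suppose that $x_i$ is an interior point of $\Xi$. Then $a_k\nabla f(x_i)=-\lambda_0\nabla\varphi_i(x_i)$ for an active index $k$. Now use $a_k\ge1$ and $\|\nabla^2f\|\le2\kappa$. ∎

Call the samples *gradient-determining* if no non-constant $f\in\mathbb R[\xi]_d$ has $\nabla f(y_i)=0$ for all $i$. This holds almost surely for $N\ge\binom{m+d-1}{m}$ independent samples from a density, since no nonzero polynomial of degree at most $d-1$ then vanishes at all of them.

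**Theorem 4.4 (The critical order is two).** *Let Assumption 4.1 hold, and let the samples be gradient-determining. For rational $p\in(1,2]$ and $\Lambda\ge1$, there is $\varepsilon_0>0$ such that (XD) is exact for all losses (1) and all $\varepsilon\le\varepsilon_0$.*

*Consequently, if $(m,d)$ is admissible and $p>1$ is rational, then (EP) has an exact SDP at some radius if and only if $p\le2$.*

*Proof.* Constant losses are handled by $\lambda=0$. Otherwise, scale $f$ and the $b_k$ so that $\max_i\|\nabla f(y_i)\|=1$. This maximum is a norm on $\mathbb R[\xi]_d/\mathbb R$. Hence $\Gamma$ is bounded, and Lemma 4.2 provides a curvature bound $\kappa$, both independently of $f$.

At an index attaining the maximum, (2) bounds $\delta_i$ below by a positive constant independent of the loss. Lemma 4.3 gives $\varepsilon_0$. The last statement follows from Theorem 3.3. ∎

## 5 Sharp Thresholds in High Dimension

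Fix $d\ge4$. Let $\Xi$ be the unit ball, described by $h_1$ alone, and let $\mathbb P$ be its uniform distribution. The $N=N(m)\ge4$ samples are drawn independently from $\mathbb P$. The positive constants $c$ and $C$ depend only on $d$ and may change from line to line. *With high probability* means with probability tending to one as $m\to\infty$.

**Theorem 5.1 (Critical radius and sample size).** *Each of the following holds with high probability.*

*(a) If $p=2$ and $N\ge Cm^{d-1}$, then (XD), at level $\lceil d/2\rceil$, is exact for all losses (1) and all $\varepsilon\le c\Lambda^{-1}m^{-(d-1)/2}$.*

*(b) If $p=2$ and $N\ge m^{d-1}$, then (EP) has no exact SDP for any $\varepsilon\ge Cm^{-(d-1)/2}$.*

*(c) If $p=2$ and $N=o(m^{d-1}/\log m)$, then (EP) has no exact SDP for any $\varepsilon>0$.*

*(d) If $p=1$ and $N\le e^{cm}$, then (EP) has no exact SDP for any $\varepsilon>0$.*

Parts (a) and (b) show that no SDP extends the range of exactness of the lowest relaxation by more than a constant factor.

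### 5.1 Exactness Below the Threshold

**Lemma 5.2 (Curvature from the mean gradient).** *Let $f\in\mathbb R[\xi]_d$ and $G^2=\mathbb E^{\mathbb P}\|\nabla f\|^2$. Then $Cm^{(d-1)/2}G$ is a curvature bound for $f$.*

*Proof.* Take the harmonic decomposition
$$f-\mathbb E^{\mathbb P}f=\sum_j\langle\Phi_j(\|\xi\|^2),\xi^{\otimes j}\rangle,\qquad\Phi_j(s)=\sum_{2l+j\le d}s^lT_{l,j},$$
where the tensors $T_{l,j}$ are symmetric and traceless. Harmonics of different degrees are orthogonal on the unit sphere. The mean square of a harmonic $\langle T,\xi^{\otimes j}\rangle$ there is
$$\frac{j!\,\|T\|_F^2}{m(m+2)\cdots(m+2j-2)}.$$

The variable $\sigma=m(1-\|\xi\|^2)$ has density $\frac12(1-\sigma/m)^{m/2-1}$, which is at least $c$ on $[0,1]$. Therefore
$$\operatorname{Var}_{\mathbb P}f\ge c\sum_jm^{-j}\int_0^1\|\Phi_j(1-\sigma/m)\|_F^2\,d\sigma\ge cm^{-d}\sum_{l,j}\|T_{l,j}\|_F^2 .$$
The last step uses $2\deg\Phi_j\le d-j$ and the equivalence of norms on univariate polynomials of bounded degree, applied entrywise.

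The Poincaré inequality for the ball [1] states that $\operatorname{Var}_{\mathbb P}f\le CG^2/m$. So $\sum\|T_{l,j}\|_F^2\le Cm^{d-1}G^2$, and Lemma 4.2 completes the proof. ∎

*Proof of Theorem 5.1(a).* We use the small-ball method of [8]. Let $\Omega=\{\xi:\|\xi\|\le1-1/m\}$, so that $\mathbb P(\Omega)\ge\frac14$.

For nonzero $q\in\mathbb R[\xi]_{d-1}$, the Carbery–Wright inequality [3] gives
$$\mathbb P\big(|q|\le\gamma\|q\|_{L^2(\mathbb P)}\big)\le C\gamma^{1/(d-1)}.$$
Fix $\gamma=\gamma(d)\le1$ so that the right side is at most $\frac18$. Each set $\Omega\cap\{|q|\ge\gamma\|q\|_{L^2(\mathbb P)}\}$ then has probability at least $\frac18$.

These sets form a class of VC dimension $V\le Cm^{d-1}$. Their empirical frequencies deviate from their probabilities by at most $C\sqrt{V/N}$, uniformly and in expectation [14, Section 8.3]. By the bounded differences inequality, with high probability every such set contains at least $N/16$ samples. We work on this event.

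Let $f$ be non-constant, and let $G$ be as in Lemma 5.2. For every $\zeta\in\mathbb R^m$,
$$\frac1N\sum_{y_i\in\Omega}\min\{|\zeta^\top\nabla f(y_i)|,G\}\ge\frac1{16}\min\{\gamma\|\zeta^\top\nabla f\|_{L^2(\mathbb P)},G\}.$$
Average this over a standard Gaussian vector $\zeta$. The quadratic form $\|\zeta^\top\nabla f\|^2_{L^2(\mathbb P)}$ has mean $G^2$ and second moment at most $3G^4$. By the Paley–Zygmund inequality, it exceeds $G^2/2$ with probability at least $\frac1{12}$. Applying Jensen's inequality on the left gives
$$\frac1N\sum_{y_i\in\Omega}\min\{\|\nabla f(y_i)\|,G\}\ge cG.\tag{4}$$

Apply Lemma 4.3 with $\kappa=Cm^{(d-1)/2}G$, where $C\ge1$, and $\lambda_0=\Lambda\kappa$. Since $G/(4\lambda_0)\le1/m$, inequality (2) yields
$$\delta_i\ge\frac{\min\{\|\nabla f(y_i)\|,G\}}{4\lambda_0}\qquad\text{for }y_i\in\Omega.$$
By (4), the mean of the $\delta_i$ is at least $c\Lambda^{-1}m^{-(d-1)/2}$, and hence so is their root mean square. ∎

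### 5.2 Impossibility Beyond the Thresholds

With high probability, $\eta:=\|y_1\|\in[\frac12,1)$. Condition on $y_1$, and choose orthonormal coordinates
$$\xi=(t,u,z)\in\mathbb R\times\mathbb R^4\times\mathbb R^{m-5}$$
in which $y_1=(\eta,0,0)$. Write $w=(t,u)$, and let $w_i$ be this part of $y_i$. The other samples remain independent and uniform. For $i\ge2$ they satisfy the standard bounds
$$\Pr(\|w_i\|>s)\le Ce^{-cms^2},\qquad\mathbb E\|w_i\|^{2n}\le Cm^{-n}\quad(n\le2d).\tag{5}$$

**Lemma 5.3 (A loss that splits one sample).** *Let $p\in\{1,2\}$. There are $\chi>0$ and $t_0\in(0,1)$ such that*
$$g_0=-\chi\,t^{d-2}\|u\|^2,\qquad S=\{t=t_0,\ \|u\|^2=1-t_0^2,\ z=0\}$$
*satisfy $X_1(g_0)=S\cup\{y_1\}$ and $|g_0|\le(3/5)^{p/2}\|w\|^d$ on $\mathbb R^m$.*

*Proof.* On $(0,1)$, define
$$\phi(t)=\frac{(1+\eta^2-2\eta t)^{p/2}}{t^{d-2}(1-t^2)} .$$
This function tends to infinity at both endpoints. Its critical points are roots of the cubic
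$$P(t)=p\eta t(1-t^2)+(d-2-dt^2)(1+\eta^2-2\eta t).$$
The leading coefficient of $P$ is positive and $P(0)>0>P(1)$. So $P$ has one negative root, one root greater than one, and exactly one root $t_0\in(0,1)$. Put $\chi=\phi(t_0)=\min\phi$. For $p=2$ we have $P(\eta)=(d-2)(1-\eta^2)^2\ne0$, so $t_0\ne\eta$.

Let $\xi\in\Xi$ have $t>0$ and $\varrho:=\|u\|^2>0$. Then
$$\frac{\varphi_1(\xi)}{t^{d-2}\varrho}\ge\frac{((t-\eta)^2+\varrho)^{p/2}}{t^{d-2}\varrho}\ge\phi(t)\ge\chi .$$
The second inequality holds because $\varrho\le1-t^2$ and the middle expression is non-increasing in $\varrho$. It is strictly decreasing unless $p=2$ and $t=\eta$. Hence $g_0+\varphi_1\ge0$ at such points, with equality exactly on $S$.

At points where $g_0\ge0$, the sum $g_0+\varphi_1$ is positive except at $y_1$. If $g_0<0$ and $t<0$, then $d$ is even, and changing the sign of $t$ preserves $g_0$ and strictly decreases $\varphi_1$. This determines $X_1(g_0)$.

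On $\|w\|=1$, the maximum of $|g_0|$ is attained at $t_*=\sqrt{1-2/d}\ge1/\sqrt2$. Since $\chi\le\phi(t_*)$, this maximum is at most $(1+\eta^2-\sqrt2\eta)^{p/2}\le(3/5)^{p/2}$. ∎

In particular, $\chi\le C$. The next lemma will let us cancel the gradient of $g_0$ at the other samples. Let $\mathcal H$ be the span of the square-free monomials of degree $d$ that contain at least two $z$-variables. Equip $\mathcal H$ with the Euclidean norm of the coefficients.

**Lemma 5.4 (Gradient interpolation).** *Let $N=o(m^{d-1}/\log m)$. With high probability, for all $v_2,\dots,v_N\in\mathbb R^m$ there is $f\in\mathcal H$ with $\nabla f(y_i)=v_i$ for $i\ge2$ and $\|f\|^2\le C\sum_i\|v_i\|^2$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 5.1(b)–(d).* The sphere $S$ is almost surely adapted. For $i\ge2$,
$$\operatorname{dist}(y_i,S)^2\ge1+\|y_i\|^2-2\|w_i\|,$$
and the right side tends to $2$ in probability. By Markov's inequality and $N\ge4$, with high probability
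$$\frac1N\sum_i\operatorname{dist}(y_i,S)\ge\tfrac34\cdot1.4>1 .$$
The mean of the squared distances then also exceeds one.

Theorem 3.2(iii), with $x=0$, covers all $\varepsilon\ge1$. By Theorem 3.2(i), any $g\in\mathbb R[\xi]_d$ with $S\subseteq X_1(g)$ therefore excludes an exact SDP for all $\varepsilon^p>\overline\varphi(g)$. If moreover
$$X_1(g)=S\cup\{y_1\},\qquad X_i(g)=\{y_i\}\quad(i\ge2),\tag{6}$$
then Theorem 3.2(ii) excludes all the remaining radii.

**Part (b).** Let $i\ge2$, $x\in X_i(g_0)$ and $\delta=\|x-y_i\|$. Then
$$\delta^2\le g_0(y_i)-g_0(x)\le\tfrac35\big(\|w_i\|^2+(\|w_i\|+\delta)^2\big),$$
which forces $\delta\le4\|w_i\|$. On the segment from $y_i$ to $x$ we thus have $\|\nabla g_0\|\le C\|w_i\|^{d-1}$. The first inequality now gives $\delta\le C\|w_i\|^{d-1}$.

By (5) and Chebyshev's inequality, with high probability
$$\overline\varphi(g_0)\le\frac4N+\frac CN\sum_{i\ge2}\|w_i\|^{2d-2}\le Cm^{-(d-1)}.$$

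**Part (c).** Lemma 5.4 gives $g_1\in\mathcal H$ such that $g=g_0+g_1$ has zero gradient at $y_2,\dots,y_N$, and
$$\|g_1\|^2\le C\sum_{i\ge2}\|w_i\|^{2d-2}.$$
By (5), both $\|g_1\|$ and $\max_{i\ge2}\|w_i\|$ tend to zero in probability. On $\Xi$ we have $\|\nabla^2g_1\|\le d^2\|g_1\|=o(1)$.

The polynomial $g_1$ vanishes to second order on $\{z=0\}$, so $|g_1|\le\frac12\|z\|^2$ on $\Xi$ with high probability. Hence
$$(g+\varphi_1)(w,z)\ge(g_0+\varphi_1)(w,0)+\tfrac12\|z\|^2,$$
with equality when $z=0$. Thus $X_1(g)=X_1(g_0)$.

Let $i\ge2$ and $\xi\in\Xi$, and let $v$ be the $w$-part of $\xi-y_i$. Then $\|v\|\le1+o(1)$. As $g_0$ is a form of degree $d$ in $w$,
$$R_{y_i}g_0(\xi)=g_0(v)+O(\|w_i\|\,\|v\|^2).$$
Since $\nabla g(y_i)=0$, we obtain
$$g(\xi)-g(y_i)+\|\xi-y_i\|^2=R_{y_i}g(\xi)+\|\xi-y_i\|^2\ge\big(\tfrac25-o(1)\big)\|\xi-y_i\|^2 .$$
This proves (6).

**Part (d).** Fix a small $s=s(d)>0$. By (5), if $N\le e^{cm}$ with $c$ small enough, then with high probability $\|w_i\|\le s$ for all $i\ge2$. With $v$ as above,
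$$|g_0(\xi)-g_0(y_i)|\le|g_0(v)|+Cs\|v\|\le\Big(\sqrt{3/5}\,(1+s)^{d-1}+Cs\Big)\|v\|\le0.9\,\|\xi-y_i\|.$$
Thus $g_0$ itself satisfies (6). ∎

### 5.3 Data-Driven Portfolio Optimization

The mean-CVaR model of [5, Section 5.2] minimizes the worst-case expectation of
$$\max\{\ell_x+\gamma\tau,\ (1+\gamma/\alpha)\ell_x+(1-1/\alpha)\gamma\tau\}$$
over portfolios $x$ and $\tau\in\mathbb R$. Here $\ell_x$ is the polynomial portfolio loss, $\gamma\ge0$ is the risk aversion and $\alpha\in(0,1]$ is the CVaR level.

The negative of this function has the form (1), with $\Lambda=1+\gamma/\alpha$. In the regime of Theorem 5.1(a), the inner relaxation is therefore exact for every $(x,\tau)$. So the SDP of [5] at level $\lceil d/2\rceil$ has the same value and the same optimal portfolios as the robust problem. This holds simultaneously for all asset losses of degree at most $d$.

## 6 Conclusion and Outlook

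For rich interior samples, two is the largest Wasserstein order at which an exact SDP can exist. At that order and for uniform data, the lowest Lasserre relaxation reaches the largest possible radius up to a constant factor. The negative results concern formulations valid for all losses at once. They do not preclude finite convergence for an individual loss.

The following questions remain open.

- Can the logarithm in Theorem 5.1(c) be removed, and is there a sharp constant for the radius?
- For $p=1$, do sufficiently dense samples admit an exact SDP at small radii?
- Which obstructions survive for cubic losses, or for the other non-admissible pairs $(m,d)$?

## Appendix A Technical Details

*Proof of Lemma 5.4.* The argument adapts the decoupling method for Gram matrices in [13, Section 5.5] to blocks. All sample indices below are at least two.

Define $A_i:\mathcal H\to\mathbb R^m$ by $A_if=\nabla f(y_i)$, and let $A$ stack these maps. It suffices to prove that $AA^\top\succeq cI$ with high probability, since the least-norm interpolant then has the stated bound.

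We have $\|A_i\|\le d$. The square-free monomials of degree $d-1$ are orthogonal in $L^2(\mathbb P)$ and have mean square at most $m^{-(d-1)}$. Hence
$$\mathbb E[A_i^\top A_i]\preceq dm^{-(d-1)}I.\tag{7}$$
Let $\beta$ be the maximum of all $\|y_i\|_\infty$ and all $|y_i^\top y_j|$ with $i\ne j$. Sub-Gaussian tails and a union bound give $\mathbb E\beta^4\le C(\log m)^2/m^2$.

**Individual blocks.** Fix unit vectors $v,v'$, and put $x_a=(y_{ia}+sv_a)(y_{ja}+s'v'_a)$ for $a=1,\dots,m$. Then $v^\top A_iA_j^\top v'$ is the derivative $\partial_s\partial_{s'}$ at zero of the sum of the basis monomials of $\mathcal H$, evaluated at $x$.

Write $e_n$ for the elementary symmetric polynomials. That sum equals
$$e_d(x)-e_d(x_w)-e_{d-1}(x_w)e_1(x_z),$$
where $x_w$ consists of the first five coordinates and $x_z$ of the rest. Each monomial in the last two terms has at least three factors from $x_w$, and at least one of them remains undifferentiated. The derivatives of $e_1(x_z)$ are bounded by Cauchy–Schwarz. So these two terms contribute $O(\beta^2)$.

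By Newton's identities, $e_d(x)-e_1(x)^d/d!$ is a polynomial in the power sums $\sum_ax_a^l$, and each of its terms contains a power sum with $l\ge2$. By Cauchy–Schwarz, such a power sum and its derivatives $\partial_s$, $\partial_{s'}$ and $\partial_s\partial_{s'}$ are $O(\beta^2)$ at zero. For $l=1$ they are $O(1)$. Differentiating $e_1(x)^d/d!$ therefore gives, in spectral norm,
$$A_iA_j^\top=\frac{(y_i^\top y_j)^{d-1}}{(d-1)!}I+\frac{(y_i^\top y_j)^{d-2}}{(d-2)!}\,y_jy_i^\top+O(\beta^2).$$
Thus $\|A_iA_j^\top\|\le C\beta^2$ for $i\ne j$. With high probability all $\|y_i\|\ge\frac12$ and $\beta=o(1)$, and then $A_iA_i^\top\succeq cI$ for all $i$.

**The off-diagonal part.** Let $H$ be $AA^\top$ with its diagonal blocks removed. For an index set $J$, let $A_J$ stack the maps $A_i$ with $i\in J$. Averaging over a uniformly random $J$ gives
$$\mathbb E\|H\|\le4\max_J\mathbb E\|A_JA_{J^c}^\top\|.$$
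For independent positive semi-definite $n\times n$ random matrices $Y_i$, we have [12, Theorem 5.1]
$$\mathbb E\Big\|\sum_iY_i\Big\|\le2\Big\|\sum_i\mathbb EY_i\Big\|+C\log(2n)\,\mathbb E\max_i\|Y_i\|.\tag{8}$$
All dimensions below are polynomial in $m$. Fix $J$, and put $B=A_{J^c}$ and $\vartheta=Nm^{-(d-1)}$. We apply (7) and (8) three times.

First, the matrices $Y_j=A_j^\top A_j$, $j\notin J$, give $\mathbb E\|B\|^2\le C\log m$.

Second, condition on $(y_i)_{i\in J}$ and take $Y_j=\bigoplus_{i\in J}A_iA_j^\top A_jA_i^\top$ for $j\notin J$. This gives
$$\mathbb E\max_{i\in J}\|A_iB^\top\|^2\le C\vartheta+C(\log m)\,\mathbb E\beta^4.$$

Third, condition on $B$ and take $Y_i=BA_i^\top A_iB^\top$ for $i\in J$. This gives
$$\mathbb E\|A_JB^\top\|^2\le C\vartheta\,\mathbb E\|B\|^2+C(\log m)\,\mathbb E\max_{i\in J}\|A_iB^\top\|^2\le C\vartheta\log m+C\frac{(\log m)^4}{m^2}.$$

The right side tends to zero by the assumption on $N$. So $\|H\|\to0$ in probability, and $AA^\top\succeq cI$ with high probability. ∎
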